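# A Short Convergence Proof for a Hybrid Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the global convergence of G. Yuan's hybrid conjugate gradient method, whose parameter is $\lambda_1\beta_k^{\mathrm{WYL}}+\lambda_2\beta_k^{\mathrm{FR}}$ with $\lambda_1,\lambda_2\ge0$. The objective may be nonconvex; on the initial level set it is assumed to be bounded below and to have a Lipschitz gradient. Under the strong Wolfe-Powell line search with $\sigma<1$, we show that $\liminf\|g_k\|=0$ if $2\lambda_1+\lambda_2\le1$ and the directions are descent directions. Descent is automatic when $(2\lambda_1+\lambda_2)\sigma<1/2$. The proof projects the direction update across and along the gradient, and needs neither a growth-rate estimate nor a divergent series. A brief supplement treats the weak Wolfe-Powell line search.

## 1. Introduction

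Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$, and consider the problem

$$\min_{x\in\mathbb R^n}f(x).\tag{1.1}$$

Writing $f_k=f(x_k)$ and $g_k=g(x_k)$, a conjugate gradient method starts with $d_0=-g_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.2}$$

where $\alpha_k>0$ comes from a line search. The Fletcher-Reeves (FR) [2] and Wei-Yao-Liu (WYL) [3] choices of $\beta_k$ are, in the Euclidean norm,

$$\beta_k^{\mathrm{FR}}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{\mathrm{WYL}}=\left(1-\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|\|g_k\|}\right)\beta_k^{\mathrm{FR}}.\tag{1.3}$$

Yuan [1] studied their combination with weights $\lambda_1,\lambda_2\ge0$. Put $\mu=2\lambda_1+\lambda_2$. The main result of [1] is that, under Assumption 3.1 below and the strong Wolfe-Powell (SWP) line search with parameter $\sigma$,

$$\liminf_{k\to\infty}\|g_k\|=0\tag{1.4}$$

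whenever $\mu\le1$ and $0<\mu\sigma<1/2$ [1, Theorem 3.4]. The second restriction gives the sufficient descent condition

$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k,\ \text{with a constant }c>0.\tag{1.5}$$

By [1, Theorem 3.5], that restriction can be replaced by the descent condition

$$g_k^Td_k<0\quad\text{for all }k.\tag{1.6}$$

These results belong to the theory of methods with $|\beta_k|\le\beta_k^{\mathrm{FR}}$. Zoutendijk [4] treated the FR method with exact searches, Al-Baali [5] treated SWP searches with $\sigma<1/2$, and Gilbert and Nocedal [6] extended his proof to the whole class. Liu, Han, and Yin [7] and Dai and Yuan [8] reached $\sigma=1/2$. Dai et al. [9] showed that (1.6) can take the place of (1.5), and Dai and Yuan [10–12] developed a technique that covers more general parameters. Recently, Lucambio Pérez and Prudente [13] obtained convergence results for the FR method in vector optimization. The proofs known to us estimate how fast the scaled length $\ell_k=\|d_k\|/\|g_k\|^2$ can grow, and then exhibit a divergent series that contradicts Zoutendijk's condition.

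We use Zoutendijk's condition at the start of the argument instead. If $\theta_k$ is the angle between $d_k$ and $-g_k$, one projection gives

$$\ell_{k+1}\sin\theta_{k+1}\le\ell_k.$$

If (1.4) fails, a tail product of these sines is positive, so $\ell_k$ is bounded. This is incompatible with the SWP rule. One argument thus proves both convergence theorems under their original hypotheses.

The displayed inequality has precedents. For exact searches it comes from the right triangle in Powell's analysis of the FR method [14], and its square is a rearrangement of the completed-square estimate of Dai and Yuan [10, 12]. Our contribution is the shorter proof obtained by using it multiplicatively, which we have not found in the literature.

Section 2 recalls the algorithm. Section 3 contains the proofs, none of which relies on a cited result, and corrects an auxiliary inequality misstated in [1, Theorem 3.5]. Section 4 compares the argument with earlier ones, and Section 5 concludes.

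## 2. Algorithm

Fix $\delta\in(0,1/2)$ and $\sigma\in(0,1)$. The SWP rule accepts a step $\alpha_k>0$ if

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\tag{2.1}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{2.2}$$

The weak Wolfe-Powell (WWP) rule requires (2.1) and

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2.3}$$

Along a descent direction, (2.2) implies (2.3).

**Algorithm 2.1** (the hybrid method of [1]).

*Step 1.* Given $x_0\in\mathbb R^n$ and $\lambda_1,\lambda_2\ge0$, put $d_0=-g_0$ and $k=0$.

*Step 2.* Terminate if $g_k=0$.

*Step 3.* Find $\alpha_k>0$ by the chosen rule, and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 4.* Form $d_{k+1}$ by (1.2) with $\beta_k=\lambda_1\beta_k^{\mathrm{WYL}}+\lambda_2\beta_k^{\mathrm{FR}}$. Increase $k$ by one and return to Step 2.

The bracket in (1.3) lies in $[0,2]$. Hence, as observed in [1],

$$|\beta_k|\le\mu\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad\mu=2\lambda_1+\lambda_2.\tag{2.4}$$

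The theorems below use no other property of $\beta_k$.

## 3. The Descent Property and the Global Convergence

As in [1], we consider an infinite run of the algorithm, so that no $g_k$ vanishes. The hypotheses on $f$ are those of [1], except that Lipschitz continuity is needed only on the level set itself.

**Assumption 3.1.** *On $\Omega=\{x:f(x)\le f_0\}$, the function $f$ is bounded below, and there is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.*

We write

$$\ell_k=\frac{\|d_k\|}{\|g_k\|^2},\qquad r_k=-\frac{g_k^Td_k}{\|g_k\|^2}.$$

Under (1.6), the angle $\theta_k\in[0,\pi/2)$ between $d_k$ and $-g_k$ is defined, and $r_k=\ell_k\|g_k\|\cos\theta_k$.

### 3.1. The Strong Wolfe-Powell Line Search

Take the inner product of $d_{k+1}=-g_{k+1}+\beta_kd_k$ with $g_{k+1}$. By (2.2) and (2.4),

$$|r_{k+1}-1|=\frac{|\beta_k|\,|g_{k+1}^Td_k|}{\|g_{k+1}\|^2}\le\mu\sigma|r_k|.\tag{3.1}$$

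The next two facts are standard, and we prove them for completeness. The first is [1, Theorem 3.2], obtained by Al-Baali's induction [5]. The second is due to Zoutendijk [4] and Wolfe [15].

**Theorem 3.2.** *If Algorithm 2.1 uses the SWP rule and $q=\mu\sigma<1/2$, then (1.5) holds with $c=(1-2q)/(1-q)$.*

*Proof.* We have $r_0=1$. If $|r_k-1|\le q/(1-q)$, then $|r_k|\le1/(1-q)$, and (3.1) gives $|r_{k+1}-1|\le q/(1-q)$. Thus $r_k\ge1-q/(1-q)=c$ for all $k$. □

**Lemma 3.3.** *Under Assumption 3.1, the descent condition (1.6), and either line search rule,*

$$\sum_{k=0}^\infty\|g_k\|^2\cos^2\theta_k<\infty.\tag{3.2}$$

*Proof.* By (2.1) and (1.6), all iterates lie in $\Omega$. By (2.3),

$$(1-\sigma)|g_k^Td_k|\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2.$$

Inserting this lower bound for $\alpha_k$ in (2.1) gives

$$f_k-f_{k+1}\ge\frac{\delta(1-\sigma)}{L}\|g_k\|^2\cos^2\theta_k.$$

Sum over $k$ and use the lower bound on $f$. □

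We now prove the main theorem.

**Theorem 3.4.** *Let Assumption 3.1 hold, and let Algorithm 2.1 use the SWP rule with $\sigma\in(0,1)$ and $\mu\le1$. If $\mu\sigma<1/2$, or more generally if (1.6) holds, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* By Theorem 3.2, (1.6) holds in both cases. The vectors $d_{k+1}$ and $\beta_kd_k$ differ by $g_{k+1}$, so they have the same projection onto $g_{k+1}^{\perp}$. Hence $\|d_{k+1}\|\sin\theta_{k+1}\le|\beta_k|\|d_k\|$, and (2.4) gives

$$\ell_{k+1}\sin\theta_{k+1}\le\ell_k.\tag{3.3}$$

Suppose that $\liminf\|g_k\|>0$. By (3.2), there is $m$ with $\sum_{i>m}\cos^2\theta_i\le1/2$. For every $k>m$, (3.3) and the inequality $\prod(1-a_i)\ge1-\sum a_i$, valid for $a_i\in[0,1]$, give

$$\ell_m^2\ \ge\ \ell_k^2\prod_{i=m+1}^k(1-\cos^2\theta_i)\ \ge\ \tfrac12\ell_k^2.$$

So $\ell_k$ is bounded. Since the terms of (3.2) tend to zero,

$$r_k=\ell_k\|g_k\|\cos\theta_k\longrightarrow0.\tag{3.4}$$

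Letting $k\to\infty$ in (3.1) yields $1\le0$, a contradiction. □

**Remark 3.5.** Besides convergence, [1, Theorem 3.5] asserts that $\min\{r_k,r_{k+1}\}\ge1/2$. The minimum should be a maximum. The corrected statement is immediate, because (3.1) and (1.6) give

$$1\le r_{k+1}+\mu\sigma r_k\le2\max\{r_k,r_{k+1}\}.$$

To see that the printed version is false, take $f(x)=x^2/2$ on $\mathbb R$, with $x_0=1$, $\lambda_1=1/4$, $\lambda_2=1/2$, $\delta=1/10$, and $\sigma=3/4$. The step $\alpha_0=7/4$ satisfies the SWP rule and gives

$$x_1=-\tfrac34,\qquad\beta_0=\tfrac9{16},\qquad d_1=\tfrac3{16},\qquad r_1=\tfrac14.$$

Continue with $x_{k+1}=x_k/2$ for $k\ge1$. These steps satisfy the SWP rule and, since $\beta_k\ge0$, preserve $x_k<0<d_k$. All hypotheses therefore hold, although $r_1<1/2$.

### 3.2. The Weak Wolfe-Powell Line Search

This subsection is not needed for Theorem 3.4. The remaining convergence result of [1], its Theorem 3.9, follows directly from Lemma 3.3, with a limit in place of the lower limit.

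**Theorem 3.6.** *Let Assumption 3.1 hold, and let Algorithm 2.1 use the WWP rule. If (1.5) holds and $\|d_k\|\le M$ for all $k$, then $\|g_k\|\to0$.*

*Proof.* By (1.5) and (3.2), $c\|g_k\|^2\le-g_k^Td_k\le M\|g_k\|\cos\theta_k\to0$. □

When $\mu\le1$, descent alone suffices for (1.4). For the FR method with a bounded level set this is known; see Dai [16] and the discussion in [13]. Here the level set may be unbounded.

**Theorem 3.7.** *Let Assumption 3.1 hold, and let Algorithm 2.1 use the WWP rule with $\mu\le1$. If (1.6) holds, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose not. The derivation of (3.4) used only (1.6), (2.4), and Lemma 3.3, so again $r_k\to0$. By (1.2) and (2.4), $\|d_{k+1}+g_{k+1}\|\le\ell_k\|g_{k+1}\|^2$. Squaring gives

$$\frac{1-2r_{k+1}}{\|g_{k+1}\|^2}\le\ell_k^2-\ell_{k+1}^2.$$

The numerator tends to one and the right side telescopes. Hence $\sum\|g_k\|^{-2}<\infty$, and $\|g_k\|\to\infty$.

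This is impossible, because a standard argument bounds $g$ on $\Omega$. Let $x\in\Omega$ with $p=g(x)\ne0$, and put $h(t)=f(x-tp)$, so that $h'(0)=-\|p\|^2$. There is a first $\tau>0$ with $h'(\tau)=-\|p\|^2/2$, since otherwise $f$ would be unbounded below on $\Omega$. Then $h(\tau)\le f(x)-\tau\|p\|^2/2$, so $x-\tau p\in\Omega$. Consequently,

$$\tfrac12\|p\|^2=h'(\tau)-h'(0)\le L\tau\|p\|^2.$$

Thus $\tau\ge1/(2L)$, and $\|p\|^2\le4L(f_0-\inf_\Omega f)$. □

## 4. Comparison with Earlier Proofs

We compare Theorem 3.4 with the shortest earlier arguments known to us, written in the present notation. Like ours, each uses Lemma 3.3 and a form of (3.1), and supposes that $\|g_k\|\ge\gamma>0$. They differ in what comes next.

1. **Sufficient descent** ([5, 6] and [1, Theorem 3.4]). One bounds $r_k$ above and away from zero, expands $\|d_{k+1}\|^2$, and estimates the cross term by the SWP rule. Summation gives $\ell_k^2=O(k)$. The series (3.2), which equals $\sum r_k^2/\ell_k^2$, is then compared with the harmonic series. This route does not cover the case where only (1.6) is known.

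2. **Consecutive pairs** ([8] and [1, Theorem 3.5]). The upper bound on $r_k$ and the estimate $\ell_k^2=O(k)$ are retained. In addition, one bounds $r_k^2+r_{k+1}^2$ from below and groups the series in pairs.

3. **Completing the square** ([10, 12]). One eliminates the cross term to obtain $\ell_{k+1}^2\le\ell_k^2+r_{k+1}^2/\|g_{k+1}\|^2$, which is equivalent to (3.3). Summation gives $\ell_k^2\le\gamma^{-2}\sum_{i\le k}r_i^2$. One then shows that $\sum r_k^2=\infty$ and proves a lemma of Abel-Dini type to deduce that $\sum r_k^2/\ell_k^2=\infty$.

The proof of Theorem 3.4 replaces these steps by one projection, one product inequality, and a passage to the limit. Once descent is known, it requires no uniform bounds on $r_k$, no expansion of a squared norm, no pairing, and no divergence lemma. Theorem 3.2 enters only to supply the sign of $g_k^Td_k$ when that sign is not assumed.

## 5. Conclusions

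Under Assumption 3.1, descent, and $2\lambda_1+\lambda_2\le1$, convergence of the hybrid method with the SWP rule follows from the two components of its direction update. If the gradients stayed away from zero, the component across the gradient would force $r_k\to0$, which the component along the gradient forbids. The same proof applies to every descent method with $|\beta_k|\le\beta_k^{\mathrm{FR}}$.

The restriction $2\lambda_1+\lambda_2\le1$ is the one imposed in [1, Theorems 3.4 and 3.5]. Larger weights, including the choice $\lambda_1=\lambda_2=1/2$ tested numerically in [1], are covered here only under the additional hypotheses of Theorem 3.6.
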